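# Tight Error Bounds for Pan-private Heavy Hitter Counts and Cropped Moments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pan-private algorithm stays differentially private when an intruder reads its memory. Mir, Muthukrishnan, Nikolov and Wright (PODS 2011) gave such algorithms for heavy hitter counts and the cropped first moment under insertions and deletions. Their estimates have both multiplicative and additive error, while their square-root lower bounds allow no multiplicative error.

We determine the optimal additive error at every fixed approximation ratio greater than 1. We consider pure user-level privacy with $\varepsilon\le1$, one intrusion, and constant success probability. Our bounds are tight up to constant factors and the contribution of a single user.

Suppose users holding a $1/k$ fraction of the total weight must be counted, and users holding less than a $1/k'$ fraction must not. If the universe and the known total weight are large enough, the optimal error is
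$$\Theta\Big(\min\Big\{k,\ \frac{k}{\varepsilon\sqrt{k'-k}}+\frac1{\varepsilon^2}\Big\}\Big).$$
For the $p$-th moment cropped at $\tau$, on $m\ge\varepsilon^{-2}$ users, it is $\Theta(\tau^p/\varepsilon^2)$ when $p\le2$. When $p>2$, $\varepsilon$ is constant and $\tau$ is large, it is $\Theta(\tau^pm^{(p-2)/(2p-2)})$, even with unlimited memory. The lower bounds follow from a criterion for when two distributions of user states can be told apart pan-privately.

**Keywords:** Differential Privacy, Pan-Privacy, Heavy Hitters, Frequency Moments

## 1. INTRODUCTION

Suppose a storage service follows its customers as they upload and remove files. It wants to know how many of them hold at least a $1/k$ fraction of everything stored. This is the *heavy hitters count* $\mathrm{HH}(k)$. If only the answer must be private, the service can keep exact totals and add noise at the end. If its memory may be stolen or subpoenaed, it can keep neither the totals nor a list of likely heavy hitters. *Pan-privacy* [9] formalizes this stronger demand.

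The service can instead hash customers into noisy counters. With few counters, the many light customers add up to false heavy hitters. With many counters, the noise accumulates. Mir et al. [12] balance these effects and obtain an estimate that lies, up to constant factors, between $\mathrm{HH}(k)-O(\sqrt k)$ and $\mathrm{HH}(O(k^2))+O(\sqrt k)$. They also show that error $\Omega(\sqrt k)$ is necessary when no multiplicative error is allowed. This leaves open whether the gap between $k$ and $k^2$ is needed, and whether $\sqrt k$ is the right error once that gap and a constant factor are granted.

We show that each can be improved, and we find the trade-off between them. The tension between light users and noise turns out to bind every pan-private algorithm, whether or not it hashes. It also determines the error of cropped moments.

### 1.1 Our Contributions

Let $a_i$ be the state of user $i$, and let $m\ge2$ be the number of users. A *$(\rho,E)$-approximation* of a statistic $G$ lies in $[G-E,\ \rho G+E]$ with probability at least $2/3$. Throughout, $0<\varepsilon\le1$, data is fully dynamic, and hidden constants may depend on the fixed parameters $\rho,p,\gamma$.

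1. *Heavy hitters count.* Let $k<k'$ be positive integers, and require an output in $[\mathrm{HH}(k)-E,\ \rho\,\mathrm{HH}(k')+E]$. As in [12], the final total weight $F$ is known. For $\rho>1$, $m\ge kk'$ and $F\ge2kk'$, the least possible $E$ satisfies
$$E+1=\Theta\Big(\min\Big\{k,\ \frac{k}{\varepsilon\sqrt{k'-k}}+\frac1{\varepsilon^2}\Big\}\Big).$$
For $k'\le2k$ this also holds with $\rho=1$ (Theorems 1 and 5). At constant $\varepsilon$, the error $O(\sqrt k)$ of [12] is therefore available already at $k'=2k$, with no multiplicative loss. At $k'=2k^2$ the error is $O(1)$. At $k'=k+1$, answering 0 is optimal up to a constant factor.

2. *Cropped moments.* Let $T_p(\tau)=\sum_i\min(a_i,\tau)^p$ for an integer $\tau\ge1$. For $\rho>1$ and $m\ge\varepsilon^{-2}$, the least possible $E$ satisfies
$$E+\tau^p=\Theta\Big(\frac{\tau^p}{\varepsilon^2}\Big)\cdot\begin{cases}1,&0<p\le2,\\ \min\{\tau,\ (\varepsilon^2m)^{1/(2p-2)}\}^{p-2},&p>2\end{cases}$$
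(Theorem 2 and Corollary 1). For example, $T_3$ needs error $\Theta(\tau^3m^{1/4})$ when $\varepsilon$ is constant and $\tau\ge m^{1/4}$.

3. *Monotone statistics.* For every nondecreasing cropped $g$ and every $\gamma>1$, we give an explicit quantity $\kappa_\gamma(g)$ that governs $\sum_ig(a_i)$ when $m\ge\varepsilon^{-2}$. Ratios below $\gamma$ require $E+1=\Omega(\kappa_\gamma)$. Ratios above $\gamma$ are achievable with $E=\kappa_\gamma\cdot\mathrm{polylog}(m,\tau)$ (Theorems 3 and 6).

For $T_1$, Mir et al. obtain a factor of about 2 in each direction, with additive error $O(\tau\log m)$ at constant $\varepsilon$. They note that their stable sketch does not handle $T_1$, $T_2$ or other cropped moments. (Corollary 1 shows that the linear dependence on $1/\varepsilon$ quoted for this bound in [12] cannot persist for $\varepsilon\ll1/\log m$.) Dwork et al. [9] count heavy hitters with a small gap, but only under insertions and with additive error proportional to $m$.

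The square-root lower bounds of [12, 11, 3] concern purely additive error. Cheu and Ullman [7] prove distributional lower bounds by a hybrid argument in which distance grows linearly with the number of records. We use user-level privacy and a martingale to obtain square-root growth (Theorem 4). The resulting criterion is tight, up to constants, for every pair of finitely supported distributions (Theorem 7). Mixed multiplicative and additive error has also been studied under event-level continual release [1], where the memory is secret.

Our sketch combines known ideas. Estimating a statistic from the logarithm of an average of cosines is due to Kane, Nelson and Woodruff [10]. Pettie and Wang [14] extend this, without privacy, to general Lévy exponents and their differences. Noisy modular counters with random multipliers come from [12], and Pagh and Stausholm [13] combine noisy linear sketches with geometric subsampling.

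The threshold $p=2$ is familiar from non-private streaming, where higher moments need polynomial *space* [4]. Hiding large coordinates among many small ones is standard there [2], and Braverman and Ostrovsky [6] characterize the monotone statistics that need little space. Under pan-privacy the same threshold appears in the *error*, with no restriction on space.

Section 2 gives definitions, Section 3 the algorithms, and Section 4 the lower bounds. Section 5 lists open questions.

## 2. BACKGROUND

### 2.1 Model and Notation

An update $(i,d)$ adds the integer $d$ to the state $a_i$ of ID $i$. States start at 0 and stay nonnegative. Data is *partly dynamic* if all updates are positive, and *fully dynamic* in general. We write $F=\sum_ia_i$ and $\mathrm{HH}(k)=|\{i:a_i\ge F/k\}|$.

An algorithm has a random initial memory, a randomized transition for each update, and a randomized output map. Everything it retains, including hash functions and any clock, is part of its memory. We assume no prior bound on the states. Our lower bounds use only states of size polynomial in $m$ and $\tau$, or in $m$ and $F$.

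We put $\chi(x)=\exp(x\sqrt{-1})$. For a distribution $P$ on the integers, $\hat P(\theta)=\sum_aP(a)\chi(\theta a)$.

### 2.2 Pan Privacy

An algorithm is *$\varepsilon$-pan-private* if, on neighboring inputs, the joint laws of its memory at one intrusion and its output are within a factor $e^\varepsilon$ on every event. Two neighbor relations are in use.

- In [9], neighbors differ only in the updates of one ID.
- In [12], $S$ and $S'$ are neighbors if their state vectors become equal after removing some updates of one ID from $S$, and updates of another ID with the same total weight from $S'$.

All our results hold under either relation. Our algorithms protect any two inputs whose state vectors agree outside two fixed IDs, both at the intrusion and at the query. Our lower bounds use only the privacy of the memory.

We use two facts from [8]. Privacy parameters add when independent algorithms run together. Adding independent $\mathrm{Lap}(s/\varepsilon)$ noise to each entry of a vector of $\ell_1$ sensitivity $s$ is $\varepsilon$-private.

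We also use the Efron–Stein inequality [5]. If $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$-th one, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$.

### 2.3 Cosine Representations

For a finite symmetric signed measure $\nu$ on $\mathbb R$, with total variation $\|\nu\|$, let
$$f_\nu(a)=\int(1-\cos\theta a)\,d\nu(\theta),\qquad X_\nu=\sum_if_\nu(a_i).$$

**Lemma 1.** *Let $0\le u<v$, $\Delta=v-u$ and $\Lambda=1+\log(v/\Delta)$. There is a measure $\nu=\nu_{u,v}$ such that $f_\nu$ takes values in $[0,1]$, vanishes on $[0,u]$, and equals 1 on $[v,\infty)$. It has a density $\psi$ with*
$$|\psi(\theta)|=O\big(\min(v,1/|\theta|)\,(1+\Delta|\theta|)^{-3}\big).\tag{1}$$
*Consequently $\|\nu\|=O(\Lambda)$ and $f_{|\nu|}(a)=O(\Lambda)\min(1,a^2/\Delta^2)$.*

*Proof.* Fix a smooth even probability density $\zeta$ supported in $[-\frac12,\frac12]$, and put $w=(u+v)/2$. Let $B$ be the convolution of $\mathbf 1_{[-w,w]}$ with $\zeta(\cdot/\Delta)/\Delta$. Then $0\le B\le1$, with $B=1$ on $[0,u]$ and $B=0$ on $[v,\infty)$.

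Fourier inversion gives $B(a)=\int\psi(\theta)\cos\theta a\,d\theta$, where $\psi(\theta)=\sin(w\theta)\hat\zeta(\Delta\theta)/(\pi\theta)$. Hence $f_\nu=1-B$. The rapid decay of $\hat\zeta$ gives (1). Integrating (1) gives $\int|\psi|=O(\Lambda)$ and $\int\theta^2|\psi|=O(\Delta^{-2})$. Finally, $1-\cos x\le\min(2,x^2/2)$. □

## 3. PAN-PRIVATE ALGORITHMS FOR FULLY DYNAMIC DATA

Each algorithm approximates its statistic by some $X_\nu$, estimates $X_\nu$ with noisy modular counters, and bounds the resulting error through $X_{|\nu|}$.

### 3.1 A Modular Sketch

**Lemma 2.** *For $\varepsilon,\eta,\beta\in(0,1]$ there is an $\varepsilon$-pan-private algorithm whose output, with probability at least $1-\beta$, lies in*
$$[X_\nu-E,\ X_\nu+\eta X_{|\nu|}+E],\qquad E=O\Big(\frac{\|\nu\|}{\beta\eta\varepsilon^2}\Big).$$

Algorithm 1 handles a probability measure $\nu$. It keeps $O(\log^3m/(\beta\eta^2\varepsilon^2))$ real counters. Its random assignments and multipliers must also be stored, and they may be public.

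> **Algorithm 1.** Pan-private approximation of $X_\nu$
>
> **INPUT:** $\nu,\varepsilon,\eta,\beta$. Set $\xi=\varepsilon/10$ and $h=\lceil C/(\beta\eta^2\varepsilon^2)\rceil$ for a large constant $C$.
>
> For $\ell=1,\dots,\lceil\log_2m\rceil$, create a level of $h_\ell=h\ell^2$ counters modulo $2\pi$. Initialize them independently with density $(1+\xi\cos z)/2\pi$.
>
> Independently for each ID $i$, draw $\theta_i\sim\nu$ and assign $i$ to at most one counter. Each counter of level $\ell$ is chosen with probability $p_\ell=2^{-\ell}/h_\ell$.
>
> **For each update** $(i,d)$, add $\theta_id$ to the counter of $i$, if it has one.
>
> **OUTPUT:** Let $Y_\ell=\frac2{\xi h_\ell}\big(\mathrm{Lap}(8/\varepsilon)+\sum_{c\text{ in level }\ell}\cos c\big)$. Let $\ell^*$ be the largest $\ell$ with $Y_\ell\le1/2$, or 1 if there is none. Return $\tilde X=-\ln(Y_{\ell^*})/p_{\ell^*}$, or 0 if $Y_{\ell^*}\le0$.

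*Proof of Lemma 2. Privacy.* Shifting a counter changes its density by a factor of at most $(1+\xi)/(1-\xi)\le e^{\varepsilon/4}$. Two IDs affect at most two counters, so the memory is $\varepsilon/2$-private. Given the memory at the intrusion, the counters at the query differ in at most two places between the two inputs. The level sums then differ by at most 4 in $\ell_1$, and the Laplace noise accounts for the other $\varepsilon/2$.

*Utility.* Write $f=f_\nu$ and $X=X_\nu\le2m$. Condition on the assignments and multipliers, and let $B_c$ be the sum of $\theta_ia_i$ over the IDs in counter $c$. Then $Y_\ell$ has mean $\bar Y_\ell=h_\ell^{-1}\sum_c\cos B_c$. Its variance is $O(1/(\varepsilon^2h_\ell))$, because $h\ge\varepsilon^{-2}$.

Removing an ID $i$ of level $\ell$ changes $\bar Y_\ell$ by at most $|1-\chi(\theta_ia_i)|/h_\ell$. By Efron–Stein, $\operatorname{Var}\bar Y_\ell\le2p_\ell X/h_\ell$. By independence, $y_\ell:=\mathbb EY_\ell=\prod_i(1-p_\ell f(a_i))$. Since $f\le2$ and $p_\ell f\le1/2$,
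$$y_\ell\ge1-p_\ell X,\qquad p_\ell X\le-\ln y_\ell\le p_\ell X+2p_\ell^2X.\tag{2}$$

Let $\ell_0$ be the first level with $p_\ell X\le8$. It exists because $X\le2m$. For $\ell\ge\ell_0$ we have $y_\ell\ge e^{-16}$ and $\operatorname{Var}Y_\ell=O(1/(\varepsilon^2h\ell^2))$. Put $t=e^{-16}\eta/8$. Since $\sum\ell^{-2}$ converges, Chebyshev's inequality shows that with probability at least $1-\beta$, $|Y_\ell-y_\ell|\le t$ for all $\ell\ge\ell_0$. Assume this event.

Consecutive values of $p_\ell$ differ by a factor of at most 8. So if $\ell_0>1$, then $p_{\ell_0}X>1$ and $Y_{\ell_0}\le1/e+t<1/2$. Thus $\ell^*\ge\ell_0$ in all cases. If $\ell^*>1$, then $y_{\ell^*}\le3/4$, and so $p_{\ell^*}X\ge1/4$. Hence $1/p_{\ell^*}\le4X+2h$, and (2) gives
$$|\tilde X-X|\le2e^{16}t(4X+2h)+16\le\eta X+O(\eta h).$$

For signed $\nu=\nu_+-\nu_-$, run the algorithm on the two normalized parts with parameters $\varepsilon/2,\eta/4,\beta/2$. Rescale the outputs to estimates $\tilde X_\pm$ of $X_{\nu_\pm}$. Then $\tilde X_+/(1-\eta/4)-\tilde X_-/(1+\eta/4)$ lies in the stated interval. □

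### 3.2 Heavy Hitter Counts

**Theorem 1.** *Let $k<k'$, $W=k^2/(k'-k)$ and $\rho>1$, and let the final weight $F$ be known. There is an $\varepsilon$-pan-private algorithm whose output lies in $[\mathrm{HH}(k)-E,\ \rho\,\mathrm{HH}(k')+E]$ with probability at least $2/3$, where*
$$E=O\big(\min\{k,\ \sqrt W/\varepsilon+\varepsilon^{-2}\}\big).$$
*If $k'\le2k$, one may take $\rho=1$.*

*Proof.* Answering 0 gives $E=k$. So we may assume $k\ge4/\varepsilon^2$ and aim for the second bound. Put $u=F/k'$, $v=F/k$ and $\nu=\nu_{u,v}$. Then $\mathrm{HH}(k)\le X_\nu\le\mathrm{HH}(k')$.

*Case I: $k'>2k$.* Here $\Delta\ge v/2$, and $\sum_{a_i<u}a_i^2\le uF$. Lemma 1 gives
$$X_{|\nu|}=O\big(\mathrm{HH}(k')+uF/v^2\big)=O\big(\mathrm{HH}(k')+W\big).$$
Apply Lemma 2 with $\beta=1/3$ and $\eta=\min\{c,1/(\varepsilon\sqrt W)\}$, where $c$ is small in terms of $\rho$.

*Case II: $k'\le2k$.* Here $F/\Delta\le2W$. Let $J=\lceil\log_2(v/\Delta)\rceil$, so that $2^J\le4W/k$. Split $\nu$ into $\nu_0,\dots,\nu_J$ according to the value of $\Delta|\theta|$. The range is $(1,\infty)$ for $j=0$, $(2^{-j},2^{1-j}]$ for $0<j<J$, and $[0,2^{1-J}]$ for $j=J$.

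By (1), $\|\nu_j\|=O(1)$ and $\int|\theta|\,d|\nu_j|=O(2^{-j}/\Delta)$. Since $1-\cos x\le|x|$, we get $X_{|\nu_j|}=O(2^{-j}W)$. Estimate each $X_{\nu_j}$ by Lemma 2 with
$$\varepsilon_j=\frac{\varepsilon}{2(j+1)^2},\qquad\beta_j=\frac1{6(j+1)^2},\qquad\eta_j=\frac{2^{j/2}}{\varepsilon\sqrt W}\le\frac2{\varepsilon\sqrt k}\le1,$$
and add the results. We have $\sum\varepsilon_j\le\varepsilon$ and $\sum\beta_j\le1/3$. The total error is
$$\sum_jO\big((j+1)^62^{-j/2}\sqrt W/\varepsilon\big)=O(\sqrt W/\varepsilon).\qquad\square$$

### 3.3 Cropped Moments

For $p>2$ and $m\ge\varepsilon^{-2}$, put
$$\delta=\max\{1/\tau,\ (\varepsilon^2m)^{-1/(2p-2)}\}\le1.$$

**Theorem 2.** *Let $\rho>1$ and $m\ge\varepsilon^{-2}$. Then $T_p(\tau)$ has an $\varepsilon$-pan-private $(\rho,E)$-approximation with $E=O(\tau^p/\varepsilon^2)$ for $0<p\le2$, and $E=O(\tau^p\delta^{2-p}/\varepsilon^2)$ for $p>2$.*

*Proof.* Write $x=\min(1,a/\tau)$, so that $T_p/\tau^p=\sum_ix_i^p$. We first find $\nu$ with
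$$x^p\le f_\nu(a)\le\sqrt\rho\,x^p,\qquad\|\nu\|=O(1),\qquad f_{|\nu|}(a)=O(x^{\min(p,2)}).\tag{3}$$

For $p\ne2$, put $\lambda=\rho^{1/(2p)}$ and $\nu=\int_0^1pt^{p-1}\nu_{t\tau/\lambda,\,t\tau}\,dt$. The step indexed by $t$ lies between $\mathbf 1[a\ge t\tau]$ and $\mathbf 1[\lambda a\ge t\tau]$, which gives the first property. The others follow from Lemma 1 and
$$\int_0^1pt^{p-1}\min(1,x^2/t^2)\,dt=O(x^{\min(p,2)}).$$

For $p=2$, smooth the two corners of the even function $\rho^{1/4}\min(1,z^2)$, staying between $\min(1,z^2)$ and $\sqrt\rho\min(1,z^2)$. The result is a constant minus a smooth even function of compact support. Fourier inversion with $z=a/\tau$ writes it as $f_\nu$, where $|\nu|$ has mass $O(1)$ and second moment $O(\tau^{-2})$. This gives (3).

If $p\le2$, apply Lemma 2 with a small constant $\eta$.

If $p>2$, take $\eta=c\delta^{p-2}$ for a small constant $c$, so that Lemma 2 has additive term $O(\delta^{2-p}/\varepsilon^2)$. An ID with $x\ge\delta$ contributes $O(cx^p)$ to $\eta X_{|\nu|}$, which the ratio $\rho$ absorbs. IDs with $0<x<\delta$ exist only if $\delta>1/\tau$. In that case they contribute $O(m\delta^p)=O(\delta^{2-p}/\varepsilon^2)$ in total. □

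### 3.4 Monotone Statistics

Let $g$ be nondecreasing on the nonnegative integers, with $g(0)=0$ and $g(a)=1$ for $a\ge\tau$. Put $G=\sum_ig(a_i)$. For $\gamma>1$, call integers $(u,v,b)$ *admissible* if
$$0\le u<v\le\tau,\qquad1\le b\le v-u,\qquad g(v)>0,\qquad g(v)\ge\gamma g(u).$$
The algorithm must distinguish states $u$ and $v$, and light IDs of state $b$ interfere. Define
$$\kappa_\gamma(g)=\max_{(u,v,b)\text{ admissible}}\ \min\Big\{m\,g(v),\ x\sqrt m,\ \frac{x^2}{g(b)}\Big\},\qquad x=\frac{g(v)\,b}{\varepsilon(v-u)},$$
where $x^2/0=\infty$. If $m\ge\varepsilon^{-2}$, the triple $(0,\tau,\tau)$ shows that $\kappa_\gamma\ge\varepsilon^{-2}$.

**Theorem 3.** *If $\rho>\gamma>1$ and $m\ge\varepsilon^{-2}$, then $G$ has an $\varepsilon$-pan-private $(\rho,E)$-approximation with $E=O(\kappa_\gamma(g)\log^5m\,\log^2(2\tau))$.*

The proof writes $g$ as a sum of steps. It appears in Appendix A.

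## 4. LOWER BOUNDS

The bounds in this section allow unlimited space and time. For convenience the universe is $\{0,1,\dots,m\}$. Replacing $m$ by $m-1$ affects only constants.

**The Input Streams.** Given $a_1,\dots,a_m\in\{0,\dots,Z\}$, put $N=200mZ$. First give ID 0, the *reservoir*, a fixed number $B\ge mZ+N$ of unit insertions. A *step for ID $i$* is the pair of updates $(0,-1),(i,+1)$. Perform $a_1$ steps for ID 1, then $a_2$ steps for ID 2, and so on.

A step for ID $i$ acts on the memory by a Markov kernel $M_i$. Let $\mu$ be the law of the memory just before the steps for ID $i$. Appending $j\le N$ such steps gives a neighbor in the sense of [12], and a neighbor of a neighbor in the sense of [9]. Hence
$$e^{-2\varepsilon}\mu\le\mu M_i^j\le e^{2\varepsilon}\mu\qquad(0\le j\le N).\tag{4}$$
By averaging, (4) also holds when $a_1,\dots,a_{i-1}$ are random.

**An Indistinguishability Criterion.** Let $P,Q$ be distributions on $\{0,\dots,Z\}$, and let $R=(P+Q)/2$. Define $d(P,Q)$ as the least $d\ge0$ such that
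$$|\hat P(\theta)-\hat Q(\theta)|^2\le d\,\big(1-|\hat R(\theta)|^2\big)\qquad\text{for all }\theta.$$
The parallelogram law gives $d\le4$. Note that $1-|\hat R(\theta)|^2$ is the variance of $\chi(\theta a)$ under $R$:
$$1-|\hat R(\theta)|^2=\tfrac12\sum_{a,a'}R(a)R(a')\,|\chi(\theta a)-\chi(\theta a')|^2.\tag{5}$$

**Theorem 4.** *For any $\varepsilon$-pan-private algorithm run on the streams above, the laws of the final memory under $\mathbf a\sim P^m$ and $\mathbf a\sim Q^m$ have total variation distance at most*
$$0.01+20\,\varepsilon\sqrt{m\,d(P,Q)}.$$

*Proof.* Fix a $[0,1]$-valued function $A$ of the final memory. Let $R_t=tP+(1-t)Q$, and let $\Phi(t)=\mathbb EA$ under $R_t^m$. We bound $\Phi'(t)$ for $0<t<1$.

Since $R_t\ge2\min(t,1-t)R$, every variance under $R_t$ is at least $2\min(t,1-t)$ times the corresponding variance under $R$. Therefore
$$|\hat P-\hat Q|^2\le d_t\,(1-|\hat R_t|^2),\qquad d_t=\frac{d(P,Q)}{2\min(t,1-t)}.\tag{6}$$

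*A martingale.* Under $R_t^m$, let $\mu_i$ be the law of the memory before the steps for ID $i$. Let $H_i(s)$ be the expectation of $A$ when the run continues from memory $s$ after those steps. With $\varphi=P-Q$, the product rule gives
$$\Phi'(t)=\sum_i\mathbb E_{\mu_i}D_i,\qquad D_i=\sum_a\varphi(a)M_i^aH_i.$$
Let $V_i(s)$ be the variance of $H_i(s')$, where $s'$ results from $s$ by $a\sim R_t$ steps for ID $i$. Along the run, the values of $H_i$ form a martingale in $[0,1]$. Its increments are orthogonal, so
$$\sum_i\mathbb E_{\mu_i}V_i\le1/4.\tag{7}$$

*One ID.* Fix $i$ and drop it from the notation. Run the chain $s_0\sim\mu$, $s_{j+1}\sim M(s_j,\cdot)$. Put $x_j=H(s_j)$ for $0\le j<N+Z$, and $x_j=0$ for all other integers $j$. For each sample path define
$$z_j=\sum_a\varphi(a)x_{j+a},\qquad w_j=\tfrac12\sum_{a,a'}R_t(a)R_t(a')(x_{j+a}-x_{j+a'})^2.$$
By Parseval's identity, (5) applied to $R_t$, and (6),
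$$\sum_{j\in\mathbb Z}z_j^2=\int_0^{2\pi}|\hat x|^2|\hat P-\hat Q|^2\frac{d\theta}{2\pi}\le d_t\int_0^{2\pi}|\hat x|^2(1-|\hat R_t|^2)\frac{d\theta}{2\pi}=d_t\sum_{j\in\mathbb Z}w_j.$$

For $0\le j<N$ we have $\mathbb E[z_j\mid s_j]=D(s_j)$. Also, $w_j$ is the variance of $x_{j+a}$ over $a\sim R_t$ with the path fixed. The law of total variance therefore gives $\mathbb E[w_j\mid s_j]\le V(s_j)$. At most $2Z$ other terms $w_j$ are nonzero, and each is at most $1/4$.

Let $\pi=\frac1N\sum_{j<N}\mu M^j$. Taking expectations, and using Jensen's inequality and then (4),
$$\mathbb E_\pi D^2\le d_t\Big(\mathbb E_\pi V+\frac Z{2N}\Big)\le d_t\Big(e^2\,\mathbb E_\mu V+\frac Z{2N}\Big).\tag{8}$$

For $a\le Z$, the sums $\sum_{j=0}^{N-1}x_{j+a}$ and $\sum_{j=0}^{N-1}x_j$ differ by at most $Z$. Since $\sum_a\varphi(a)=0$ and $\sum_a|\varphi(a)|\le2$, it follows that $|\mathbb E_\pi D|\le2Z/N$. By (4), $|d\mu/d\pi-1|\le e^{2\varepsilon}-1\le7\varepsilon$. Hence
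$$|\mathbb E_\mu D|\le2Z/N+7\varepsilon\sqrt{\mathbb E_\pi D^2}.\tag{9}$$

*All IDs.* Sum (9) over $i$. Cauchy–Schwarz, (8) and (7) give
$$|\Phi'(t)|\le\frac{2mZ}N+7\varepsilon\sqrt{m\,d_t\Big(\frac{e^2}4+\frac{mZ}{2N}\Big)}\le0.01+10\varepsilon\sqrt{m\,d_t}.$$
Integrate over $t$, using $\int_0^1(2\min(t,1-t))^{-1/2}dt=2$. □

**Hiding Heavy IDs Among Light Ones.** Take integers $0\le u<v$ and $1\le b\le\Delta=v-u$, and write $\Delta=qb+r$ with $0\le r<b$. Take positive reals $K,n\le m/8$. Let $P$ put mass $K/m$ on $v$, mass $n/m$ on each of $b$ and $r$, and the rest on 0. Define $Q$ in the same way with $u$ in place of $v$. Masses add when values coincide.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ such that the distance in Theorem 4 is at most $0.05$ whenever*
$$K\le c_0\max\Big\{\frac{b\sqrt n}{\varepsilon\Delta},\ \frac1{\varepsilon^2}\Big\}.$$

*Proof.* Fix $\theta$ and write $e_a=|1-\chi(\theta a)|$. Then $|\hat P-\hat Q|=(K/m)e_\Delta$. Since $R(0)\ge1/2$, (5) gives $1-|\hat R|^2\ge\frac12\sum_aR(a)e_a^2$.

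The triangle inequality gives $e_\Delta\le qe_b+e_r$, so $e_\Delta^2\le2(\Delta/b)^2(e_b^2+e_r^2)$. Also $1-|\hat R|^2\ge\frac n{2m}(e_b^2+e_r^2)$. Hence $m\,d(P,Q)\le4K^2\Delta^2/(nb^2)$.

Similarly, $e_\Delta^2\le2(e_u^2+e_v^2)$ and $1-|\hat R|^2\ge\frac K{4m}(e_u^2+e_v^2)$. Hence $m\,d(P,Q)\le8K$. Apply Theorem 4 with the smaller of the two bounds. □

**Heavy Hitter Counts.** We spend a constant fraction of the total weight on light IDs.

**Theorem 5.** *Let $k<k'$ be positive integers, $m\ge kk'$, $F\ge2kk'$ and $\rho\ge1$. Suppose that on every input of final weight $F$, an $\varepsilon$-pan-private algorithm outputs a value in $[\mathrm{HH}(k)-E,\ \rho\,\mathrm{HH}(k')+E]$ with probability at least $2/3$. Then, with $W=k^2/(k'-k)$,*
$$E+1=\Omega\big(\min\{k,\ \sqrt W/\varepsilon+\varepsilon^{-2}\}\big).$$

*Proof.* Put $v=\lceil F/k\rceil$, $u=\lceil F/k'\rceil-1$ and $b=\min(u,\Delta)$. Let $\Delta_0=F/k-F/k'\ge2$. Then
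$$v\le2F/k,\qquad F/(2k')\le u<F/k',\qquad\Delta_0\le\Delta\le2\Delta_0.$$
If $b=\Delta$, then $Fb/\Delta^2\ge F/(2\Delta_0)\ge W/2$. If $b=u$, then $Fb/\Delta^2\ge F^2/(8k'\Delta_0^2)\ge W/8$. In both cases $F/b\le2kk'$. So Lemma 3 applies with
$$n=\frac F{1000\,b},\qquad K=c\min\big\{k,\ \max(\sqrt W/\varepsilon,\ \varepsilon^{-2})\big\},$$
where $c$ is a small absolute constant. We may assume $K\ge400$, since otherwise the claim is trivial.

Choose $B\ge F$, and end the stream by deleting $B-F$ units from the reservoir. This update is fixed, so it cannot increase the distance. We have $\mathbb E\sum_{i\ge1}a_i\le Kv+2nb\le F/100$. Thus, with probability at least $0.99$, the stream is valid and has final weight exactly $F$.

Under $Q$, only the reservoir can exceed $u$, so $\mathrm{HH}(k')\le1$. Under $P$, Chebyshev's inequality shows that at least $K/2$ IDs have state $v$ with probability at least $0.99$.

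Suppose $K/2-E>\rho+E$. Then the output exceeds $\rho+E$ with probability at least $2/3-0.02$ under $P$, and at most $1/3+0.01$ under $Q$. This contradicts Lemma 3. Hence $E\ge K/4-\rho/2$. □

**Monotone Statistics and Cropped Moments.** Now the number of light IDs is limited by their contribution to the statistic.

**Theorem 6.** *Let $g$ be as in Section 3.4, and let $1\le\rho<\gamma$. Every $\varepsilon$-pan-private $(\rho,E)$-approximation of $G$ has $E+1=\Omega(\kappa_\gamma(g))$.*

*Proof.* Let $(u,v,b)$ attain $\kappa=\kappa_\gamma(g)$, with $x$ as in the definition. Fix $\alpha>0$ such that
$$1-\alpha-\rho\Big(\frac{1+\alpha}\gamma+\alpha\Big)\ge\alpha.$$
For a small $c=c(\alpha)$, put $K=c\kappa/g(v)$ and $n=(c\kappa/(c_0x))^2$. Then $K=c_0b\sqrt n/(\varepsilon\Delta)$. The three terms in the definition of $\kappa$ give, respectively,
$$K\le cm,\qquad n\le(c/c_0)^2m,\qquad2n\,g(b)\le2(c/c_0)^2\kappa\le\alpha c\kappa/100.$$
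In particular, Lemma 3 applies. If $K<100/\alpha^2$, then $\kappa=O(1)$ and we are done.

Otherwise, by Chebyshev's inequality, the number of IDs drawn from the component of mass $K/m$ is $(1\pm\alpha)K$ with probability at least $0.99$. By Markov's inequality, the light IDs contribute at most $\alpha c\kappa$ with probability at least $0.99$. The reservoir contributes at most 1. So, each with probability at least $0.98$,
$$G\ge(1-\alpha)c\kappa\ \text{ under }P,\qquad G\le\Big(\frac{1+\alpha}\gamma+\alpha\Big)c\kappa+1\ \text{ under }Q.$$
If $2E+\rho<\alpha c\kappa$, thresholding the output separates the two laws by at least $1/3-0.04$. This contradicts Lemma 3. □

**Corollary 1.** *Let $\rho\ge1$ and $m\ge\varepsilon^{-2}$. Every $\varepsilon$-pan-private $(\rho,E)$-approximation of $T_p(\tau)$ has $E+\tau^p=\Omega(\tau^p/\varepsilon^2)$. For $p>2$ it has $E+\tau^p=\Omega(\tau^p\delta^{2-p}/\varepsilon^2)$.*

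*Proof.* Apply Theorem 6 with $g(a)=\min(1,a/\tau)^p$ and $\gamma=2\rho$. We already know that $\kappa_\gamma\ge\varepsilon^{-2}$.

For $p>2$, use the triple $(0,\tau,b)$ with $b=\lceil\delta\tau\rceil\le2\delta\tau$. Here $x=b/(\varepsilon\tau)$. Since $\delta^{p-1}\ge1/(\varepsilon\sqrt m)$,
$$m\ge x\sqrt m\ge\delta^{2-p}/\varepsilon^2,\qquad x^2/g(b)\ge(2\delta)^{2-p}/\varepsilon^2.\qquad\square$$

Under the neighbor relation of [9], inequality (4) holds without a reservoir. In that setting Theorem 6 and Corollary 1 hold even for partly dynamic data.

**Tightness of the Criterion.** Theorem 4 shows that $\Omega(1/(\varepsilon^2d(P,Q)))$ IDs are needed to distinguish $P$ from $Q$. That many always suffice.

**Theorem 7.** *There is an absolute constant $C$ with the following property. If $P\ne Q$ and $m\ge C/(\varepsilon^2d(P,Q))$, then an $\varepsilon$-pan-private algorithm for fully dynamic data distinguishes $\mathbf a\sim P^m$ from $\mathbf a\sim Q^m$ with probability at least $2/3$.*

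The proof appears in Appendix B.

## 5. DISCUSSION

We have determined the additive error of pan-private heavy hitter counts and cropped moments at every fixed ratio above 1. In both problems, IDs that contribute little to the answer still force error. Several directions remain.

**Other Security Models.** Our proofs concern pure privacy and one intrusion. We have not determined the trade-offs under approximate privacy or repeated unannounced intrusions.

**Other Data Models.** Theorem 5 uses deletions to keep the total weight fixed. We do not know whether it holds for partly dynamic data under the neighbor relation of [12].

**Other Queries.** Theorems 4 and 7 do not require monotonicity. They may lead to sharp bounds for statistics such as entropy. The optimal dependence on $\rho$ as $\rho\to1$, and the logarithmic factors in Theorem 3, are also left open.

## APPENDIX

## A. PROOFS FOR SECTION 3

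*Proof of Theorem 3.* Write $\kappa=\kappa_\gamma(g)$, and fix $\lambda>1$ with $\lambda\gamma<\rho$. For $j\ge0$ put
$$y_j=\lambda^{-j},\qquad w_j=(\lambda-1)y_j,$$
$$v_j=\min\{a:g(a)\ge y_j\},\qquad u_j=\max\{a:\gamma g(a)\le y_j\}.$$
Let $\nu_j=\nu_{u_j,v_j}$ and $\Delta_j=v_j-u_j$. For integers $a\ge0$,
$$\mathbf 1[g(a)\ge y_j]\le f_{\nu_j}(a)\le\mathbf 1[\gamma g(a)>y_j].$$
Summing the geometric series gives $G\le\sum_jw_jX_{\nu_j}\le\lambda\gamma G$.

Discard the levels with $my_j\le\kappa$, which loses at most $\lambda\kappa$. Since $\kappa\ge1$, only $J=O(\log m)$ levels remain. If none remain, answer 0.

Consider a remaining level $j$ and a state $a\ge1$. Put $b=\min(a,\Delta_j)$. The triple $(u_j,v_j,b)$ is admissible and has $m\,g(v_j)>\kappa$. So its value $x$ satisfies $x\sqrt m\le\kappa$ or $x^2\le\kappa g(b)$. In either case,
$$\frac{y_j^2}{\varepsilon^2\kappa}\min\Big(1,\frac{a^2}{\Delta_j^2}\Big)\le\frac{x^2}\kappa\le g(a)+\frac\kappa m.\tag{10}$$

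Put $\Lambda=1+\log\tau$. Estimate each remaining $X_{\nu_j}$ by Lemma 2, with privacy $\varepsilon/J$, failure probability $1/(3J)$, and
$$\eta_j=\frac{c\,y_j}{\varepsilon^2\kappa J\Lambda}\le1.$$
Output the sum of the estimates with weights $w_j$. By Lemma 1 and (10), $\sum_jw_j\eta_jX_{|\nu_j|}=O(c)(G+\kappa)$. For small $c$ this is at most $(\rho-\lambda\gamma)G+\kappa$. The additive terms of Lemma 2 total
$$\sum_jO\Big(\frac{w_j\Lambda J^3}{\eta_j\varepsilon^2}\Big)=O(\kappa J^5\Lambda^2).\qquad\square$$

## B. PROOFS FOR SECTION 4

*Proof of Theorem 7.* Write $d=d(P,Q)$. Choose $\theta$ such that $D=|\hat P(\theta)-\hat Q(\theta)|$ is positive and $\sigma=1-|\hat R(\theta)|^2$ satisfies $d\sigma/2\le D^2\le4\sigma$.

Let $\omega$ be an argument of $\hat R(\theta)$, and let $X\in(-\pi,\pi]$ be $\theta a-\omega$ reduced modulo $2\pi$. Then $\mathbb E_R(1-\cos X)=1-|\hat R(\theta)|\le\sigma$. Since $1-\cos X\ge2X^2/\pi^2$, we get $\mathbb E_PX^2+\mathbb E_QX^2\le10\sigma$.

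*Choosing the frequency.* Put $r=\max(1,\lfloor D/(20\sigma)\rfloor)$ and $s=r^2\sigma\le1$. Let $z_P=\mathbb E_P\chi(rX)$, $z_Q=\mathbb E_Q\chi(rX)$ and $D_r=|z_P-z_Q|$. Taylor's theorem gives
$$\big|D_r-r|\mathbb E_PX-\mathbb E_QX|\big|\le5r^2\sigma,$$
and the same holds with 1 in place of $r$. Hence $|D_r-rD|\le10r^2\sigma$. By the choice of $r$, we have $rD/2\le D_r\le3rD/2$ and $D\le40r\sigma$. Therefore
$$D_r^2\ge ds/8,\qquad D_r\le60s,\qquad|z_P|\ge\operatorname{Re}z_P\ge1-5s.$$

*Grouping IDs.* Put $n=\max(1,\lfloor1/(1000s)\rfloor)$, so that $ns\ge1/2000$. We claim that
$$L:=|z_P^n-z_Q^n|\ge nD_r/2.$$
This is clear for $n=1$. Otherwise write $z_Q=z_P(1+w)$. Then $n|w|\le0.061$, so $|(1+w)^n-1|\ge0.9n|w|$. Also $|z_P|^{n-1}\ge0.99$. This proves the claim.

*The test.* Form $\lfloor m/n\rfloor$ disjoint groups of $n$ IDs. Give each group one counter, initialized as in Algorithm 1, and use the multiplier $r\theta$ for every ID. The final counters $c$ are independent. The mean of $\chi(c-nr\omega)$ is $(\xi/2)z_P^n$ under $P$ and $(\xi/2)z_Q^n$ under $Q$. So for a suitable phase $\phi$, the two means of $\cos(c-\phi)$ differ by $\xi L/2$.

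Threshold $\mathrm{Lap}(8/\varepsilon)+\sum_c\cos(c-\phi)$ halfway between its two means. Privacy follows as in Lemma 2. Since $L\le2$, Chebyshev's inequality shows that $O(1/(\varepsilon^2L^2))$ groups suffice. The number of IDs needed is
$$O\Big(\frac n{\varepsilon^2L^2}\Big)=O\Big(\frac1{\varepsilon^2nD_r^2}\Big)=O\Big(\frac1{\varepsilon^2d}\Big).\qquad\square$$
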